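# Kernel Misspecification and Spurious Atoms: A Sharp Trade-off for the NPMLE of a Normal Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must one distort the Gaussian kernel before the mixture NPMLE stops inventing components? For an i.i.d. $\mathcal N(0,1)$ sample, inflating the kernel variance is known to give a one-atom fit with probability tending to one only at squared Hellinger distance $n^{-o(1)}$ from the true kernel. We find the least such distance among all deterministic kernels on the line whose variation grows at most polynomially in $n$. It is asymptotic to
$$\rho_n=\frac{\sqrt{\log n}\,\log\log n}{4\sqrt\pi\,n}.$$

At squared distance $c\rho_n$ with $c<1$, every such kernel leaves at least $(\log n)^{(1-c)/2-o(1)}$ support points with high probability. An explicit scale mixture of three Gaussians attains this exponent for $0<c\le1$, and to first order in Hellinger distance no other kernel in the class does. The same mixture gives one atom for $c>1$, and in the critical window its one-atom probability converges to a Gumbel curve. It also detects Gaussian location mixtures whose squared Hellinger distance from the family $\mathcal N(\theta,1)$ is much larger than $\rho_n$.

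## 1 Introduction

What does it cost to make maximum likelihood recognize a homogeneous sample? The paper [VM26] fits location mixtures whose Gaussian components are slightly too wide. When the relative variance defect is $n^{-r+o(1)}$, the probability of a one-atom fit tends to a limit $p(r)$, which equals one only at $r=0$ and vanishes for $r\ge1/4$. A reliable one-atom fit therefore requires a kernel at squared Hellinger distance $n^{-o(1)}$ from the truth. Such a kernel also hides real heterogeneity: a normal population with half the variance defect still receives one atom.

We ask how far this can be improved by changing the shape of the kernel. We prove a lower bound for general kernels and construct a kernel that attains it, including the leading constant.

Except in Proposition 1.4, the observations $X_1,\dots,X_n$ are i.i.d. with the standard normal density $\phi$. Given a probability density $k$, an *NPMLE* is any maximizer of
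$$\ell_n(G)=\sum_{i=1}^n\log (k*G)(X_i)$$
over all probability measures on $\mathbb R$. We measure misspecification by $H^2(k,\phi)=\int(\sqrt k-\sqrt\phi)^2$.

Call a deterministic sequence of densities $(k_n)$ *admissible* if, for some fixed $B$ and all large $n$,
$$\sup_{m}\ \sup_{x_0<\dots<x_m}\ \sum_{j=1}^m|k_n(x_j)-k_n(x_{j-1})|\le n^B.$$
The kernels may be asymmetric, multimodal or discontinuous, and they may vanish. Our first theorem bounds what any of them can achieve, in terms of the rate $\rho_n$ displayed above.

**Theorem 1.1.** *Let $(k_n)$ be admissible, with $\limsup H^2(k_n,\phi)/\rho_n\le c<1$. For every $\varepsilon>0$, with probability tending to one, every NPMLE has at least $(\log n)^{(1-c)/2-\varepsilon}$ support points.*

Let $\gamma_s$ be the $\mathcal N(0,s)$ density. The matching example is
$$k_n^*=(1-\eta_n-\zeta_n)\phi+\eta_n\gamma_2+\zeta_n\gamma_4,\qquad \eta_n=\frac{\lambda_n}{\sqrt n},\qquad \zeta_n=\Big(\frac{\log n}{n}\Big)^{3/4},\tag{1.1}$$
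where $\lambda_n>0$. These kernels are unimodal and uniformly bounded, hence admissible.

**Theorem 1.2.** *Use the kernel (1.1), with $\lambda_n^2/\log\log n\to c\in(0,\infty)$. Then $H^2(k_n^*,\phi)\sim c\rho_n$, and the following hold.*

1. *If $c>1$, then with probability tending to one the NPMLE is unique and is a point mass.*
2. *If $c\le1$ and $\varepsilon>0$, then with probability tending to one every NPMLE has at most $(\log n)^{(1-c)/2+\varepsilon}$ support points.*
3. *If $\lambda_n^2=\log\log n-\log(2\pi^2)+2y$ for a fixed $y\in\mathbb R$, then*
$$\mathbb P\{\text{some NPMLE is a point mass}\}\longrightarrow\exp(-e^{-y}).$$

Letting $c\downarrow1$ slowly gives admissible kernels with $H^2\sim\rho_n$ whose one-atom probability tends to one. At any fixed smaller multiple of $\rho_n$, that probability tends to zero for every admissible sequence.

The optimal distortion is also unique to first order. Spending the same Hellinger budget differently worsens the exponent.

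**Theorem 1.3.** *Let $0<c\le1$, and let $k_n^*$ be as in Theorem 1.2. Suppose $(k_n)$ is admissible,*
$$\limsup H^2(k_n,\phi)/\rho_n\le c,\qquad \liminf H^2(k_n,k_n^*)/\rho_n>0.$$
*Then there is $\varepsilon>0$ such that, with probability tending to one, every NPMLE for $k_n$ has at least $(\log n)^{(1-c)/2+\varepsilon}$ support points.*

Because the distortion is small, a one-atom fit is strong evidence about the population.

**Proposition 1.4.** *Use the kernel of Theorem 1.2, and let the observations be i.i.d. from $f_n=\phi*G_n$, for arbitrary probability measures $G_n$. If $\inf_\theta H^2(f_n,\phi(\cdot-\theta))\gg\rho_n$, then the probability that some NPMLE is a point mass tends to zero.*

No test is consistent at squared distance $O(1/n)$, so this resolution is within a factor of order $\sqrt{\log n}\log\log n$ of the best possible.

The constant comes from a simple picture. Put $u=\sqrt{2\log n}$. For $1\ll|t|<u/2$, the standardized derivative of the likelihood toward an atom at $t$ resembles a stationary Gaussian field, with maximum about $\sqrt{\log\log n}$. Changing the kernel lowers this field by
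$$m(t)=2\sqrt n\int\sqrt{\phi(x-2t)}\,\big\{\sqrt{k(x)}-\sqrt{\phi(x)}\big\}\,dx.\tag{1.2}$$
Each remaining excursion above zero forces an atom nearby. The cheapest way to lower the whole field is to add a constant to $\sqrt\phi$ on $[-u,u]$. Since $\sqrt\phi$ is proportional to $\gamma_2$, this amounts to contamination by a Gaussian of variance two. The variance-four term suppresses the sample extremes, which determine the phase curve of [VM26], and its cost is $o(\rho_n)$.

Some regularity is needed in Theorem 1.1. Let $k=1$ on a dense $G_\delta$ set of measure zero, and $k=\phi$ elsewhere. Then $H(k,\phi)=0$. By Baire's theorem some translate of the sample lies in that set, so a point mass always maximizes the likelihood.

### 1.1 Preliminaries

#### 1.1.1 Notation and standard tools

Write $u=\sqrt{2\log n}$ and $L=\log\log n$, so that $n\rho_n=uL/(4\sqrt{2\pi})$. The constants $C,a>0$ may change between occurrences, and $n$ is always large. Thus $u^C=e^{O(L)}$ denotes a polylogarithmic factor. A statement holds *w.h.p.* if it holds on an event of probability tending to one. We always include $\max_i|X_i|\le u$ in that event.

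In proofs we drop the index $n$ from the kernel and its parameters, and put $h=H(k,\phi)$. A subscript on $k$ or $\phi$ then denotes translation: $k_t=k(\cdot-t)$. We use $H$ for all nonnegative integrable functions. Inner products and norms are those of $L^2(dx)$. Set
$$\psi_t=\sqrt{\phi_{2t}},\qquad w=(2u)^{-1/2}\mathbf 1_{[-u,u]}.$$
Direct calculation gives
$$\psi_t\sqrt\phi=e^{-t^2/2}\phi_t,\qquad\langle\psi_s,\psi_t\rangle=e^{-(s-t)^2/2},\qquad\sqrt\phi=(8\pi)^{1/4}\gamma_2.\tag{1.3}$$

Let $Z$ be standard normal, with law $P$ and distribution function $\Phi$. Let $P_n$ be the empirical measure, $F_n$ its distribution function, and $\mathbb G_n=\sqrt n(P_n-P)$. We use Bernstein's inequality in the form
$$\mathbb P\{|\mathbb G_nf|>y\}\le2\exp\Big(-\frac{y^2}{2Pf^2+2y\|f\|_\infty/\sqrt n}\Big).$$

#### 1.1.2 Optimality and localization

Define $D_G(t)=P_n[k_t/(k*G)]$. By concavity, $G$ is an NPMLE exactly when $k*G$ is positive at the observations and
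$$D_G(t)\le1\qquad\text{for all }t\in\mathbb R.\tag{1.4}$$
In that case every NPMLE is carried by $\{D_G=1\}$ [Lin83].

The next lemma places a sparse NPMLE near $\delta_0$. It also replaces the fitted density by a member of a small deterministic family.

**Lemma 1.5.** *Let $(k_n)$ be admissible with $h^2=O(\rho_n)$. There is a deterministic family $\mathcal U$ of nonnegative functions, with $\log|\mathcal U|\le u^C$ and $H^2(U,\phi)\le u^C/n$ for all $U\in\mathcal U$, such that the following holds w.h.p. For every NPMLE $G$ with at most $u$ support points, some $U\in\mathcal U$ satisfies*
$$k*G\le U\ \text{ on }[-u,u],\qquad\int_{-u}^u(U-k*G)\le n^{-2},\tag{1.5}$$
*and*
$$H(k*G,\phi)+H(\phi*G,\phi)+\int\min(\theta^2,1)\,dG+\Big|\int_{[-1,1]}\theta\,dG\Big|\le\frac{u^C}{\sqrt n}.\tag{1.6}$$
*If each $k_n$ is a location mixture of $\phi$, the restriction on the support size can be omitted.*

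*Proof.* We first construct a family of logarithmic size $u^C$, vanishing outside $[-u,u]$, that achieves (1.5) for every $G$ in the relevant class.

Let $V(x)$ be the variation of $k$ on $(-\infty,x]$, and put $\sigma=n^{-B-4}$. The function $\bar k=k+V(\cdot+\sigma)-V(\cdot-\sigma)$ dominates $k_s$ for $|s|\le\sigma$, and its integral is at most $1+2n^{-4}$. The set $\{k>n^{-4}\}$ meets at most $2n^4(1+n^B)$ intervals $[j,j+1)$, since each of them carries mass or variation at least $n^{-4}/2$. Hence $n^C$ translates of $\bar k$, together with the constant $n^{-4}$, majorize all $k_\theta$ on $[-u,u]$ with $L^1$ error at most $2un^{-4}$. Combine at most $u$ of these functions, rounding the weights up to multiples of $n^{-4}$. This gives the family.

If $k$ is a location mixture of $\phi$, so is $k*G$. On $[-u,u]$, components with means outside $[-4u,4u]$ contribute at most $n^{-9}$. Taylor expansion of the others shows that $k*G$ is uniformly within $n^{-4}$ of a polynomial of degree $Cu^2$. The unit ball of this polynomial space, in the supremum norm, has an $n^{-4}$-net of size $n^{Cu^2}$. Add $2n^{-4}$ to its members. In both cases, discard functions that satisfy (1.5) for no $G$.

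Put $\Delta(U)=1-\int\sqrt{U\phi}$, so that $H^2(U,\phi)\le2\Delta(U)+n^{-2}$. Let $S=\{k\ge\phi/4\}$, for which $P(S^c)\le4h^2$. Define $Y_U=\sqrt{U/k}$ on $S$ and $Y_U=e^{1/2}$ off $S$. Wherever $U>0$ we have $\log Y_U\ge(1-k/U)/2$. If $U$ satisfies (1.5) for an NPMLE, then (1.4) at $t=0$ therefore gives $\prod_iY_U(X_i)\ge1$.

On $S$ put $r=\sqrt{\phi/k}-1$. There $\sqrt\phi\,|r|\le2|\sqrt\phi-\sqrt k|$ and $\phi r=\sqrt\phi(\sqrt\phi-\sqrt k)(1+r)$. Since $\phi>k$ off $S$, it follows that $\int_S\phi r\le h^2/2+2h^2$. Consequently
$$\begin{aligned}PY_U&\le1-\Delta(U)+\int_S(\sqrt U-\sqrt\phi)\sqrt\phi\,r+\int_S\phi r+7h^2\\&\le1-\Delta(U)+2hH(U,\phi)+10h^2.\end{aligned}$$
This is at most $1-\Delta(U)/2$ when $\Delta(U)\ge100(h^2+n^{-2})$. By Markov's inequality and a union bound, w.h.p. only functions with $\Delta(U)\le u^C/n$ can occur. Let $\mathcal U$ consist of these.

By (1.5), $H^2(k*G,\phi)\le2\Delta(U)+2/n$. Convolution contracts $H$, so $H(\phi*G,k*G)\le h$. Thus $\phi*G$ is within $u^C/\sqrt n$ of $\phi$ in $L^1$, and
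$$\Big|\int e^{is\theta}\,dG-1\Big|\le u^C/\sqrt n\qquad(0\le s\le1).$$
Averaging the real part over $s$ bounds $\int\min(\theta^2,1)\,dG$. The imaginary part at $s=1$ then bounds the last term of (1.6), because $|\sin\theta-\theta\mathbf 1_{|\theta|\le1}|\le\min(\theta^2,1)$. $\square$

### 1.2 Related literature

The closest work is [VM26], from which we take the idea of removing spurious atoms by a vanishing misspecification. That paper also reports, from a companion manuscript, that the support diverges under correct specification. Polyanskiy and Wu proved an $O_{\mathbb P}(\log n)$ support bound for subgaussian data and asked for the support size under one Gaussian [PW20]. When the means are confined to a fixed interval, Han, Shen and Wu proved that the count is tight under a finite mixture [HSW26], using the parametric rate of Zhang and Volgushev [ZV26]. These results do not optimize over the fitted kernel. Our use of Jensen's formula follows [PW20], and [HSW26] likewise splits the optimality function into an empirical term and a Hellinger term.

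The nearly stationary score field goes back to Hartigan [Har85]. Bickel and Chernoff [BC93] and Liu and Shao [LS04] obtained Gumbel limits for its maximum and for the two-component likelihood ratio. The centering in Theorem 1.2(3) is theirs, and the new point is that it governs the support of an unrestricted NPMLE. Jiang and Zhang proved a $\sqrt{\log n}$ lower bound for the nonparametric likelihood ratio [JZ19]. Finding the cheapest shift that keeps a Gaussian field on one side of a wall is familiar from entropic repulsion [BDZ95].

Kernels such as (1.1) are Tukey's contaminated normals [Tuk60]. Fitting with one amounts to smoothing the mixing distribution, as Kim and Sen do with a Gaussian layer [KS26]. Lemma 1.5 adapts the bracketing method of [WS95, GvdV01] to kernels that may vanish.

## 2 The Lower Bound for General Kernels

This section proves Theorem 1.1. We linearize (1.4), show that an atom affects the linearized condition only nearby, and count the places where an atom is needed. Throughout, $(k_n)$ is admissible and $h^2=O(\rho_n)$.

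Fix $0<\delta\le1/16$, and set
$$T_\delta=\{t:\delta u\le|t|\le(\tfrac12-\delta)u\},\qquad v=u\sqrt{1-\delta^2},\qquad e_t(x)=e^{tx-t^2}\mathbf 1_{|x|\le v}.$$
Then $e_t\sqrt\phi=\psi_t\mathbf 1_{[-v,v]}$. Call a quantity *negligible* if it is $O(n^{-a})$, uniformly in its parameters. For $t\in T_\delta$ we have $v-2|t|\ge3\delta u/2$, and hence
$$\|e_t\|_\infty\le n^{(1-\delta^2)/2},\qquad\|\psi_t\mathbf 1_{|x|>v-1}\|\text{ is negligible},\tag{2.1}$$
$$\sqrt n\,e^{|t|-t^2/2}\,\mathbb P\{|Z|>v-|t|-1\}\text{ is negligible}.\tag{2.2}$$
Indeed, the logarithm of the quantity in (2.2) is at most $\delta^2u^2/4-(v-2|t|)^2/4+O(u)$.

Put $M_t(q)=2\sqrt n\langle\psi_t,\sqrt q-\sqrt\phi\rangle$, so that $m(t)=M_t(k)$. The identity
$$q-\phi=2\sqrt\phi(\sqrt q-\sqrt\phi)+(\sqrt q-\sqrt\phi)^2\tag{2.3}$$
and (2.1) show that, whenever $H^2(q,\phi)\le u^C/n$ and $t\in T_\delta$,
$$\sqrt n\int e_t(q-\phi)=M_t(q)+o(1),\qquad|M_t(q)|\le u^C.\tag{2.4}$$

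### 2.1 Linearizing the optimality condition

The ratio $k_t/(k*G)$ can be very irregular. We need only a lower bound for it, and clipping supplies one.

**Lemma 2.1.** *Let $T\subset T_\delta$ be deterministic, with $|T|\le u$. W.h.p., every NPMLE $G$ with at most $u$ support points satisfies*
$$\mathbb G_ne_t\le M_t(k*G)+1\qquad(t\in T).$$

*Proof.* For $q\ge0$, write $s=\sqrt{q/\phi}$ and $\chi[q]=\min\{2(s-1),1\}\in[-2,1]$. Then
$$q/\phi\ge1+\chi[q],\qquad\phi/q\ge1-\chi[q]\ge0,\qquad0\le2(s-1)-\chi[q]\le(s-1)^2,\tag{2.5}$$
and $P\chi[q]^2\le4H^2(q,\phi)$.

Take $U$ from Lemma 1.5, and put $\chi=\chi[U]$ and $\beta_t=\chi[k](\cdot-t)$. At each observation, (2.5) gives
$$\frac{k_t}{k*G}\ge\frac{k_t}{U}\ge e^{t^2/2}e_t(1+\beta_t)(1-\chi).$$
With $r=e_t(\beta_t-\chi-\beta_t\chi)$, condition (1.4) therefore implies
$$\mathbb G_ne_t+\mathbb G_nr\le\sqrt n\big\{(e^{-t^2/2}-Pe_t)-P[e_t\beta_t]+P[e_t\beta_t\chi]+P[e_t\chi]\big\}.$$

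Consider the four terms on the right, including the factor $\sqrt n$. The first is negligible by (2.2). So is the second, by (2.2) and $|\int\phi_t\beta_t|=|P\chi[k]|\le2h^2$. Next,
$$P[e_t^2\beta_t^2]\le\|e_t\|_\infty\int\phi_t\beta_t^2\le u^Cn^{-1/2},$$
so the third is negligible by Cauchy–Schwarz. The fourth is $M_t(U)+o(1)$ by (2.1) and (2.5). Finally, $M_t(U)=M_t(k*G)+o(1)$, by (1.5) inside $[-u,u]$ and (2.1) outside.

Both $Pr^2\le18P[e_t^2\beta_t^2]+2\|e_t\|_\infty^2P\chi^2$ and $\|r\|_\infty/\sqrt n$ are negligible. For fixed $t$ and $U$, Bernstein's inequality gives $\mathbb P\{|\mathbb G_nr|>1/2\}\le2e^{-n^a}$. A union bound over $T\times\mathcal U$ completes the proof. $\square$

### 2.2 The range of one atom

Away from the fitted atoms, only the kernel contributes to $M_t(k*G)$. This statement is deterministic.

**Lemma 2.2.** *Uniformly over $G$ satisfying (1.6) and $t\in T_{2\delta}$ with $G([t-L,t+L])=0$,*
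$$M_t(k*G)=m(t)+o(1).$$

*Proof.* By (2.4),
$$M_t(k*G)=\int Q(\theta)\,dG+\sqrt n\int e_t(\phi*G-\phi)+o(1),$$
where $Q(\theta)=\sqrt n\int e_t(x+\theta)(k-\phi)(x)\,dx$. By (2.3), $Q(\theta)$ differs negligibly from
$$2\sqrt n\,\big\langle e_t(\cdot+\theta)\sqrt\phi,\ \sqrt k-\sqrt\phi\big\rangle.$$
In particular $|Q|\le u^Cn^{(1-\delta^2)/2}$. By (1.6), the set $\{|\theta|>n^{-\delta^2/8}\}$ has mass at most $u^Cn^{-1/2+\delta^2/4}$, so its contribution is negligible. For the remaining $\theta$, the formula $e_t(x+\theta)\sqrt{\phi(x)}=e^{t\theta}\psi_t(x)\mathbf 1_{|x+\theta|\le v}$ and (2.1) make $Q(\theta)-m(t)$ negligible. Hence $\int Q\,dG=m(t)+o(1)$.

It remains to show that the second term tends to zero. Put
$$I(s,\theta)=\int e_s\phi_\theta=e^{s\theta-s^2/2}\,\mathbb P\{|Z+s+\theta|\le v\},\qquad J(s)=\sqrt n\int_{|\theta|>1}I(s,\theta)\,dG.$$
Let $s\in T_\delta$. For $|\theta|\le1$, (2.2) lets us replace the probability by one, and $|e^{s\theta}-1-s\theta|\le s^2\theta^2e^{|s|}$. Since $e^{|s|-s^2/2}$ is negligible, (1.6) gives
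$$\sqrt n\int e_s(\phi*G-\phi)=\sqrt n\int\{I(s,\theta)-I(s,0)\}\,dG=J(s)+o(1).$$
By (2.4), $0\le J\le u^C$ on $T_\delta$.

Let $\mu(y)=\mathbb E[Z+y\mid|Z+y|\le v]$. This function is increasing, and $\partial_s\log I(s,\theta)=\mu(s+\theta)-2s$. If $\theta\ge t+L$ and $t\le s\le t+L$, then $|s+t+L|\le v-\delta u$, so
$$\partial_s\log I(s,\theta)\ge\mu(s+t+L)-2s\ge t+L-s-1.$$
Integration gives $I(t,\theta)\le e^{L-L^2/2}I(t+L,\theta)$. Reflection gives the corresponding bound for $\theta\le t-L$. Since $t\pm L\in T_\delta$,
$$J(t)\le e^{L-L^2/2}\{J(t-L)+J(t+L)\}\le u^Ce^{L-L^2/2}\to0.\qquad\square$$

### 2.3 Counting exceedances

The bound on the support depends only on one coordinate of the distortion,
$$\alpha_n=\rho_n^{-1/2}\langle\sqrt k-\sqrt\phi,\ w\rangle.$$

**Proposition 2.3.** *Let $(k_n)$ be admissible with $h^2=O(\rho_n)$. If $\limsup\alpha_n<b$ for some $b\in(0,1)$, then w.h.p. every NPMLE has at least $(\log n)^{(1-b^2)/2}$ support points.*

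*Proof.* By (1.3), $\int_{-u/2}^{u/2}\psi_t\,dt=(\pi/2)^{1/4}\,\gamma_2*\mathbf 1_{[-u,u]}$. This differs from $(\pi/2)^{1/4}\mathbf 1_{[-u,u]}$ by $O(1)$ in $L^2$, which gives the first of the relations
$$\frac1u\int_{-u/2}^{u/2}m(t)\,dt=\alpha_n\sqrt L+o(1),\qquad\frac1u\int_{\mathbb R}m(t)^2\,dt\le\frac{Cnh^2}u=O(L).$$
The second is Young's convolution inequality.

Choose $b_0$ with $\max(0,\limsup\alpha_n)<b_0<b$, and let $A=\{|t|\le u/2:m(t)\le b_0\sqrt L\}$. By Cauchy–Schwarz,
$$(b_0-\alpha_n)\sqrt L-o(1)\le\frac1u\int_A(b_0\sqrt L-m)\le C\sqrt{L\,|A|/u}.$$
Thus $A$ has length at least $16\delta u$ for some fixed $\delta\in(0,1/16]$. With this $\delta$, the set $A\cap T_{2\delta}$ has length at least $8\delta u$. A maximal $3L$-separated subset $T$ of it satisfies $\delta u/L\le|T|\le u$.

Put $y=b_0\sqrt L+2$ and $N=\#\{t\in T:\mathbb G_ne_t>y\}$. By Lemmas 1.5, 2.1 and 2.2, w.h.p. an NPMLE with at most $u$ support points has an atom within distance $L$ of each point counted by $N$. These atoms are distinct. Hence w.h.p. every NPMLE has at least $N$ support points.

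We estimate $N$ using the multivariate Berry–Esseen theorem [Ben03]. For i.i.d. centered vectors $Y_i\in\mathbb R^d$ with identity covariance, it bounds the error of the normal approximation to $n^{-1/2}\sum Y_i$ on convex sets by $C_d\,\mathbb E|Y_1|^3/\sqrt n$. Here $Pe_t^3/\sqrt n$ is negligible by (2.1), and $\operatorname{Cov}_P(e_s,e_t)$ differs negligibly from $e^{-(s-t)^2/2}$. For distinct $s,t\in T$, the covariance matrix is therefore within $O(e^{-L^2})$ of the identity. With $p=1-\Phi(y)=(\log n)^{-b_0^2/2+o(1)}$, we obtain
$$\mathbb P\{\mathbb G_ne_t>y\}=p+O(e^{-L^2}),\qquad\mathbb P\{\mathbb G_ne_s>y,\ \mathbb G_ne_t>y\}=p^2+O(e^{-L^2}).$$
So $\mathbb EN=(\log n)^{(1-b_0^2)/2+o(1)}$ and $\operatorname{Var}N\le\mathbb EN+o(1)$. Chebyshev's inequality finishes the proof. $\square$

*Proof of Theorem 1.1.* Since $\|w\|=1$, we have $\limsup\alpha_n\le\sqrt c$. Apply Proposition 2.3 with $b$ slightly larger than $\sqrt c$. $\square$

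## 3 The Contaminated Kernel

From now on, $k$ is the kernel (1.1) and $\lambda^2\sim cL$. This section computes its Hellinger profile, which yields Theorem 1.3, and then estimates the optimality function at $\delta_0$.

Put $x_*=\sqrt{u^2-2L}$ and $t_*=x_*/2$. Then $u-x_*\to0$, $n\phi(x_*)\asymp u^2$, $\zeta=o(\eta)$, and
$$\frac{\eta\gamma_2(x)}{\phi(x)}=\frac\lambda u\,e^{(x^2-x_*^2)/4},\qquad\frac{\zeta\gamma_4(x)}{\phi(x)}=\frac12e^{3(x^2-x_*^2)/8}.\tag{3.1}$$
It follows that
$$k\ge(1-o(1))\phi,\qquad\frac{\sqrt\phi}k\le\frac{C\sqrt n}u,\qquad\frac k\phi=1+O(e^{-au})\ \text{ for }|x|\le x_*-1,\tag{3.2}$$
$$\sqrt n\,\frac{k-\phi}{\sqrt\phi}=\frac\lambda{(8\pi)^{1/4}}-\sqrt n(\eta+\zeta)\sqrt\phi+O\big(ue^{(x^2-x_*^2)/8}\big).\tag{3.3}$$
For the middle bound in (3.2), use $k\ge\phi/2$ when $|x|\le x_*$ and $k\ge\zeta\gamma_4$ otherwise.

We also have $k=\phi*\nu$, where $\nu=(1-\eta-\zeta)\delta_0+\eta\,\mathcal N(0,1)+\zeta\,\mathcal N(0,3)$. The scale-mixture and location-mixture representations give, respectively,
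$$|(\log k)'(x)|\le|x|,\qquad(\log k)''\ge-1.\tag{3.4}$$
Since $k$ is continuous and strictly decreasing in $|x|$, an NPMLE exists, and every NPMLE is supported between the sample extremes.

### 3.1 Hellinger profile and rigidity

To first order, the contamination adds a constant to $\sqrt\phi$ on $[-u,u]$.

**Lemma 3.1.** *We have $\|\sqrt k-\sqrt\phi-\sqrt{c\rho_n}\,w\|^2=o(\rho_n)$. In particular, $h^2\sim c\rho_n$.*

*Proof.* On $[-x_*,x_*]$, the last two terms of (3.3) have squared norm $O(u)=o(n\rho_n)$. For $|x|\le x_*-1$, (3.2) gives $\sqrt k-\sqrt\phi=(\frac12+o(1))(k-\phi)/\sqrt\phi$ uniformly. The constant term has the required size, because
$$\frac{\lambda}{2\sqrt n\,(8\pi)^{1/4}}\sim\sqrt{\frac{c\rho_n}{2u}}.$$
On $x_*-1<|x|\le x_*$, use $|\sqrt k-\sqrt\phi|\le|k-\phi|/\sqrt\phi$. On $|x|>x_*$, use $(\sqrt k-\sqrt\phi)^2\le k+\phi$ and (3.1). Each region contributes $O(u/n)$ to $h^2$. Finally, $w$ has squared norm $O(1/u)$ on their union. $\square$

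*Proof of Theorem 1.3.* By Lemma 3.1, the competing kernel $k_n$ satisfies
$$a\le\rho_n^{-1}\big\|\sqrt{k_n}-\sqrt\phi-\sqrt{c\rho_n}\,w\big\|^2\le2c-2\sqrt c\,\alpha_n+o(1).$$
Thus $\limsup\alpha_n<\sqrt c$, and Proposition 2.3 applies with some $b<\sqrt c$. $\square$

### 3.2 Noise and drift

Define
$$E(t)=P_n[\phi_t/k],\qquad d(t)=1-P[\phi_t/k],\qquad g_t=\psi_t\sqrt\phi/k,\qquad\xi(t)=\mathbb G_ng_t.$$
By (1.3),
$$E(t)-1=n^{-1/2}e^{t^2/2}\xi(t)-d(t).\tag{3.5}$$
The variance-four component keeps $g_t$ small enough for the noise $\xi$ to obey Gaussian tail bounds at the levels we need.

**Lemma 3.2.**

1. *For each $p\ge1$, the $p$th moment of $\sup_{[s,s+1]}|\xi|$ is bounded uniformly in $s$ and $n$.*
2. *For fixed $b>0$, uniformly in $s$, $\mathbb P\{\sup_{[s,s+1]}\xi>b\sqrt L\}\le(\log n)^{-b^2/2+o(1)}$.*
3. *W.h.p., every block of $\lceil L\rceil$ consecutive integers in $[-u,u]$ contains a point where $\xi\le\lambda/2$.*

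*Proof.* For $j=0,1,2$, (3.2) gives $\|\partial_t^jg_t\|_\infty\le C\sqrt n/u$ and $P(\partial_t^jg_t)^2\le(1+o(1))\|\partial_t^j\psi_t\|^2$. By Bernstein's inequality, every moment of $\xi^{(j)}(t)$ is uniformly bounded. The inequality
$$\sup_{[s,s']}|f|\le|f(s)|+\int_s^{s'}|f'|\tag{3.6}$$
proves the first assertion, for $\xi'$ as well as $\xi$.

For the second, fix $\varepsilon>0$ and take a grid of mesh $u^{-\varepsilon}$. Except with probability $C_pu^{-p\varepsilon}$, we have $|\xi'|\le u^\varepsilon$ on the interval. At each grid point, Bernstein's inequality bounds $\mathbb P\{\xi(t)>b\sqrt L-1\}$ by $e^{-(1-o(1))b^2L/2}$. Take $\varepsilon$ small and then $p$ large.

For the third, the average of $\psi_t$ over a block has squared norm at most $3/L$, by (1.3). The average of $\xi$ over that block therefore exceeds $\lambda/2$ with probability at most $2e^{-aL^2}$. There are $O(u)$ blocks. $\square$

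Below $t_*$, the variance-two component lowers the standardized field by about $\lambda$. From $t_*$ onward, the drift dominates the noise for every $c>0$.

**Lemma 3.3.** *For every $\varepsilon>0$ there is $R<\infty$ such that, for large $n$,*
$$1-E(t)\ge n^{-1/2}e^{t^2/2}\{(1-\varepsilon)\lambda-\xi(t)\}\qquad(R\le|t|\le t_*-L).\tag{3.7}$$
*Moreover, w.h.p.,*
$$\sup_tE(t)\le2,\qquad\sup_{|t|\ge t_*-L}E(t)\le1-n^{-1/3}.\tag{3.8}$$

*Proof.* By symmetry take $t\ge0$. Since $\phi/k\le2$,
$$d(t)\ge\int\phi_t\,\frac{\eta\gamma_2+\zeta\gamma_4}k-2(\eta+\zeta).\tag{3.9}$$
Restrict the integral to $|x|\le x_*-1$, and use (3.2) and $\phi_t\gamma_2/\phi=e^{t^2/2}\gamma_2(\cdot-2t)$. This gives
$$d(t)\ge(1-o(1))\,\eta e^{t^2/2}\,\mathbb P\{|2t+\sqrt2Z|\le x_*-1\}-3\eta,$$
which proves (3.7).

Fix $K\ge1$. The same bound gives $d(t)\ge a_K\eta e^{t^2/2}$ on $[t_*-L,t_*+K]$. On this interval, Lemma 3.2(1) with $p=4$ gives $\sup|\xi|=O_{\mathbb P}(L^{1/4})=o_{\mathbb P}(\lambda)$. So w.h.p. $1-E\ge d/2\ge n^{-1/4-o(1)}$ there.

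Now let $t_*+K\le t\le u$. For $x\ge x_*$, the fraction in (3.9) is at least $1/3$. Integration over $[x_*,x_*+1/u]$ yields
$$d(t)\ge a\,\phi_t(x_*)/u\ge n^{-1/4-o(1)}.\tag{3.10}$$
Put $Y(t)=(P_n-P)[\phi_t/k]/\phi_t(x_*)$ and $y=x-x_*$. Since $\phi_t(x)/\phi_t(x_*)=e^{ty}\phi(x)/\phi(x_*)$,
$$\mathbb E\,Y^{(j)}(t)^2\le\frac1{n\phi(x_*)^2}\int y^{2j}e^{2ty}\frac{\phi^3}{k^2}\,dx,\qquad j=0,1.$$
By (3.1), $\phi^3/k^2$ is at most $4\phi(x_*)e^{-x_*y}$ for $y<0$, and at most $4\phi(x_*)e^{-5x_*y/2}$ for $y>0$. Hence $\mathbb E\,Y^{(j)}(t)^2\le Cu^{-2}(t-t_*)^{-2j-1}$, and (3.6) gives
$$\mathbb E\sup_{t_*+K\le t\le u}|Y(t)|\le\frac C{u\sqrt K}.$$
By (3.10), $1-E\ge d/2$ throughout this interval, except with probability $C/\sqrt K$. Beyond $u$, the function $E$ is decreasing. Since $K$ was arbitrary, the second bound in (3.8) holds w.h.p. For $|t|\le t_*$, equations (3.5) and (3.9) and Lemma 3.2(1) give $E(t)\le1+3\eta+O_{\mathbb P}(un^{-1/4})$ uniformly. This proves the first bound. $\square$

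On the event (3.8), the representation $k=\phi*\nu$ gives, uniformly in $t$,
$$D_{\delta_0}(t)=\int E(t+s)\,\nu(ds)=E(t)+O(\eta).\tag{3.11}$$

## 4 Atom Counts and the Critical Window

This section proves the three parts of Theorem 1.2. For $0<\varepsilon<1/4$, the locations where the noise may overcome the drift form the set
$$\mathcal B_\varepsilon=\{t:|t|\le t_*-L,\ \xi(t)>(1-2\varepsilon)\lambda\}.$$

### 4.1 The one-atom certificate

A suitably centered point mass can violate (1.4) only on $\mathcal B_\varepsilon$.

**Lemma 4.1.** *There is a random $\tau=O_{\mathbb P}(n^{-1/2})$ such that, for each $\varepsilon\in(0,1/4)$, w.h.p. $D_{\delta_\tau}(t)<1$ for all $t\notin\mathcal B_\varepsilon\cup\{\tau\}$.*

*Proof.* We have $|k^{(j)}(x)|\le C_j(1+|x|)^jk(x)$, because each component of $k$ satisfies this bound. Together with (3.4), it shows that for bounded $(t,\theta)$, each derivative of $k_t/k_\theta$ in these parameters is at most $Ce^{C|x|}$, uniformly in $n$. By (3.6), the empirical averages used below are within $O_{\mathbb P}(n^{-1/2})$ of their means, uniformly on compact intervals.

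The function $\theta\mapsto P_n[(\log k)'(\cdot-\theta)]$ is $O_{\mathbb P}(n^{-1/2})$ at zero, by symmetry of $k$. Its derivative tends to one in probability, uniformly on $[-1,1]$, by dominated convergence. So w.h.p. it has a zero $\tau=O_{\mathbb P}(n^{-1/2})$. Then $D_{\delta_\tau}(\tau)=1$, $D_{\delta_\tau}'(\tau)=0$, and w.h.p. $|\tau|\le\eta$.

On $[-u,u]$, (3.4) gives $k/k_\tau\le1+2\eta(1+|x|)$. Also $(1+|x|)\phi_t\le C(1+|t|)(\phi_{t-1}+\phi_{t+1})$. Using $\sup E\le2$ and integrating against $\nu$, we obtain
$$D_{\delta_\tau}(t)\le E(t)+C\eta\{1+\min(|t|,u)\},$$
with $C$ absolute. Outside $\mathcal B_\varepsilon$, the right side of (3.7) is at least $\varepsilon\eta e^{t^2/2}$. Lemma 3.3 therefore proves the claim for $|t|\ge R$, if $R=R(\varepsilon)$ is large enough.

Uniformly for $|t|\le R$,
$$D_{\delta_\tau}''(t)=\int\frac{k_t''}k(\phi-k)+O_{\mathbb P}(n^{-1/2}).$$
After division by $\eta$, the integral converges uniformly to $\int(\phi_t''/\phi)(\phi-\gamma_2)=-(1+t^2)e^{t^2/2}$. Since $\eta\sqrt n\to\infty$, the function $D_{\delta_\tau}$ is w.h.p. strictly concave on $[-R,R]$, with its maximum at $\tau$. $\square$

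*Proof of Theorem 1.2(1).* Choose $\varepsilon$ with $(1-2\varepsilon)^2c>1$. By Lemma 3.2(2) and a union bound over $O(\sqrt{\log n})$ unit intervals, $\mathcal B_\varepsilon$ is w.h.p. empty. Then (1.4) holds for $\delta_\tau$, with equality only at $\tau$. $\square$

### 4.2 The count below the threshold

We confine the atoms to few unit intervals, and then bound the number in each by Jensen's formula.

*Proof of Theorem 1.2(2).* Let $G$ be any NPMLE and put $q=k*G$. All estimates hold w.h.p., simultaneously over $G$. Lemma 1.5 gives (1.6) without a restriction on the support. By (3.4),
$$k_\theta/k\ge1-\theta(\log k)'-\theta^2/2.$$
Integrating over $|\theta|\le1$ gives $q\ge(1-u^C/\sqrt n)k\ge\phi/4$ on $[-u,u]$. By (3.11), $D_G\le E+u^C/\sqrt n$.

Every support point is a zero of the entire function
$$\Gamma(z)=\sqrt n\,e^{-z^2/2}\{D_G(z)-1\}.$$
Lemma 3.3 shows that $\Gamma(t)<0$ for $|t|\ge t_*-L$, and that
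$$\Gamma(t)\le\xi(t)-(1-\varepsilon)\lambda+o(1)\qquad(L\le|t|\le t_*-L).\tag{4.1}$$
Thus the support lies in $[-L,L]\cup\mathcal B_\varepsilon$. By Lemma 3.2(2) and Markov's inequality, this set is covered by at most $(\log n)^{(1-c)/2+3\varepsilon}$ unit intervals.

We claim that
$$|\Gamma(z)|\le u^Ce^{y^2}\qquad(z=t+iy,\ |z|\le u).\tag{4.2}$$
Put $\widehat E(z)=P_n[\phi_z/q]$, and note that $|\phi_z|=e^{y^2/2}\phi_t=e^{|z|^2/2}\psi_t\sqrt\phi$. Since $\phi\le2k$, (1.4) gives $|\widehat E(z)|\le2e^{y^2/2}$ for all $z$. Hence $|D_G(z)-\widehat E(z)|\le4(\eta+\zeta)e^{y^2/2}$. Next,
$$\widehat E(z)-1=(P_n-P)\Big[\frac{\phi_z}q\mathbf 1_{[-u,u]}\Big]+\int_{-u}^u\phi_z\frac{\phi-q}q-\int_{|x|>u}\phi_z.$$
By Cauchy–Schwarz, the last term has modulus at most $e^{|z|^2/2}/\sqrt n$. On $[-u,u]$ we have $|\phi-q|/q\le6|\sqrt\phi-\sqrt q|/\sqrt\phi$, so the middle term has modulus at most $6e^{|z|^2/2}H(q,\phi)$.

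For the first term, $G$ is supported in $[-u,u]$, so $|(\log q)'|\le2u$ there. Thus $\phi_z/q$ and its $x$-derivative are bounded on that interval by $Cue^{|z|^2/2}/\sqrt\phi$. Integration by parts bounds the first term by $Cue^{|z|^2/2}$ times
$$\sum_{x=\pm u}\frac{|F_n-\Phi|(x)}{\sqrt{\phi(x)}}+\int_{-u}^u\frac{|F_n-\Phi|}{\sqrt\phi}.$$
This variable does not depend on $G$ or $z$. Its mean is $O(u/\sqrt n)$, because $\Phi(1-\Phi)\le C\phi$. This proves (4.2).

By (4.1) and Lemma 3.2(3), each of our unit intervals lies in a disk of radius $3L$ about a point $t_0\in[-t_*,t_*]$ with $\Gamma(t_0)\le-1$. Jensen's formula bounds the number of zeros in that disk by
$$\log_2\Big(\max_{|z-t_0|=6L}|\Gamma(z)|\,\big/\,|\Gamma(t_0)|\Big)=O(L^2).$$
Since $\varepsilon$ was arbitrary, the result follows. $\square$

### 4.3 The Gumbel window

We use two classical results. First, on a suitable probability space there are Brownian bridges $B_n$ with $\|\sqrt n(F_n-\Phi)-B_n\circ\Phi\|_\infty=O_{\mathbb P}(\log n/\sqrt n)$ [KMT75]. Second, let $\Xi$ be the centered stationary Gaussian process with covariance $e^{-t^2/2}$. If $s,x\to\infty$ and $se^{-x^2/2}/(2\pi)\to\omega\in[0,\infty)$, then [LLR83, Section 8.2]
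$$\mathbb P\Big\{\max_{[0,s]}\Xi\le x\Big\}\to e^{-\omega}.\tag{4.3}$$

*Proof of Theorem 1.2(3).* Let $T=\{t:\sqrt u\le|t|\le t_*-\sqrt u\}$. The rest of $[-u/2,u/2]$ consists of three intervals of length $O(\sqrt u)$. For small $\varepsilon$, Lemma 3.2(2) with $b^2=3/4$ shows that w.h.p. $\mathcal B_\varepsilon\subset T$.

For $t\in T$ we have $e^{-t^2/2}\le e^{-u/2}$. Also, the restrictions of $(1+|x|)\psi_t$ and $\partial_t\psi_t$ to $|x|>x_*-1$ are $O(e^{-au})$ in both $L^1$ and $L^2$. By (3.2) and (3.3), $\sqrt{n\phi}\,|k-\phi|/k\le Cu$ on $[-x_*,x_*]$. The same bound holds outside, since $|k-\phi|\le k$. Using (3.2) and (3.3) on $|x|\le x_*-1$, and $\int\psi_t=(8\pi)^{1/4}$, we get
$$\sqrt n\,e^{-t^2/2}d(t)=\int\psi_t\sqrt{n\phi}\,\frac{k-\phi}k=\lambda+O(e^{-au}).$$
If $|\theta|\le u^C/\sqrt n$, then $k/k_\theta=1+O(u^C/\sqrt n)$ on $[-u,u]$. So (3.5) and (3.11) give, w.h.p. and uniformly on $T$,
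$$\sqrt n\,e^{-t^2/2}\{D_{\delta_\theta}(t)-1\}=\xi(t)-\lambda+O(e^{-au}).$$
This applies to $\theta=\tau$ and, by (1.6), to the location of any one-atom NPMLE. By Lemma 4.1, up to an event of probability $o(1)$, the one-atom event lies between $\{\sup_T\xi\le\lambda-1/u\}$ and $\{\sup_T\xi\le\lambda+1/u\}$.

It remains to replace $\xi$ by $\Xi$. We have $|\partial_xg_t|\le C(u+|x|)g_t$. The factor $\sqrt\phi/k$ is at most $\sqrt n$ everywhere, and at most $\sqrt ne^{-au}$ for $|x|\le x_*-1$. Hence $\int|\partial_xg_t|\,dx=O(\sqrt ne^{-au})$ for $t\in T$. Represent $B_n\circ\Phi$ through a white noise $W$ on $L^2(dx)$. Integration by parts gives, uniformly on $T$,
$$\xi(t)=W(\psi_t\phi/k)-W(\sqrt\phi)\,Pg_t+O_{\mathbb P}(e^{-au}).$$
Here $Pg_t\le2e^{-u/2}$, and $\|(\phi/k-1)\partial_t^j\psi_t\|=O(e^{-au})$ for $j=0,1$. By (3.6),
$$\sup_{t\in T}|\xi(t)-W(\psi_t)|=O_{\mathbb P}(e^{-au}).$$

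By (1.3), $W(\psi_t)$ has the law of $\Xi$. Applying (4.3) with $\omega=0$ shows that w.h.p. it stays below $\lambda-1$ on $[-u/2,u/2]\setminus T$. Finally, $ue^{-\lambda^2/2}/(2\pi)=e^{-y}$, and changing $\lambda$ by $O(1/u)$ does not affect the limit. Apply (4.3) with $s=u$. $\square$

## 5 Detection of Heterogeneity

This section proves Proposition 1.4 by showing that the true mixing distribution has larger likelihood than every point mass.

*Proof of Proposition 1.4.* Write $f=f_n$ and $\Delta=\inf_\theta H(f,\phi_\theta)$. By data processing and $\phi\le2k$,
$$\mathrm{KL}(f\,\|\,k*G_n)\le\mathrm{KL}(\phi\,\|\,k)\le\int\frac{(\phi-k)^2}k\le6h^2.$$
The variable $S=\sum_i\log\{f/(k*G_n)\}(X_i)$ satisfies $\mathbb ES_-\le\mathbb Ee^{-S}=1$. Thus $\mathbb ES_+\le6nh^2+1$, and $S_+=o_{\mathbb P}(n\Delta^2)$.

Put $\mathcal L(\theta)=\prod_i(k_\theta/f)(X_i)$. By (3.4), $(\log\mathcal L)''\ge-n$. Integrating the resulting Gaussian lower bound around a maximizer gives
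$$\mathbb E\max_\theta\sqrt{\mathcal L(\theta)}\le\sqrt{\frac n{4\pi}}\int A(\theta)^n\,d\theta,\qquad A(\theta)=\int\sqrt{k_\theta f}=1-\tfrac12H^2(k_\theta,f).$$
Choose $\theta_0$ with $H(f,\phi_{\theta_0})\le2\Delta$. Since $h=o(\Delta)$, we have $H(k_\theta,f)\ge H(\phi_\theta,f)/2$. Also $H(\phi_\theta,\phi_{\theta_0})\le3H(\phi_\theta,f)$. Therefore
$$A(\theta)\le1-a\Delta^2-a\min\{(\theta-\theta_0)^2,1\}.$$
Young's inequality gives $\int A^2\le(\int\sqrt k)^2\le C$. Splitting at $|\theta-\theta_0|=1$, we obtain $\int A^n\le Cn^{-1/2}e^{-an\Delta^2}$. By Markov's inequality, with probability tending to one,
$$\max_\theta\log\mathcal L(\theta)\le-an\Delta^2<-S.$$
On this event $\ell_n(G_n)>\ell_n(\delta_\theta)$ for every $\theta$. $\square$
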